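# The Computational Price of Eigenvalue Constraints in Mixture Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum likelihood for normal mixtures becomes well posed when the ratio between any two eigenvalues of the scatter matrices is bounded by a constant $c$. We determine how the cost of approximating the global maximum depends on $c$, for arbitrary data in a fixed dimension $p$ and any number of components. Any fixed accuracy in the log-likelihood per observation can be reached in time $\exp(c^{(p-1)/2+o(1)})$ times a polynomial in the input size. For $p\ge2$, the exponent $(p-1)/2$ cannot be lowered under the Exponential Time Hypothesis. Under that hypothesis, polynomial-time fitting of $n$ observations with $c\le(\log n)^\kappa$ therefore has a sharp threshold at $\kappa=2/(p-1)$. The cost comes from the shapes of the components. If $c$ bounds only the eigenvalue ratio within each component, and a variance floor is given, fixed accuracy is reached in polynomial time of degree $c^{(p-1)/2+o(1)}$, however different the sizes are. For $p\ge2$, this exponent is optimal under the same hypothesis.

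*Keywords:* Mixtures; maximum likelihood; eigenvalue constraints; global optimization; computational complexity.

## 1 Introduction

Normal mixtures are usually fitted by maximum likelihood. Given $x_1,\dots,x_n\in\mathbb R^p$ and a number $G$ of components, one seeks a density $f=\sum_{g=1}^G\pi_g\varphi(\cdot;\mu_g,\Sigma_g)$ with a large value of

$$L(f)=\frac1n\sum_{i=1}^n\log f(x_i).\tag{1}$$

This function is unbounded and has spurious local maximizers (Day 1969). Hathaway (1985) restored a global maximum by bounding the ratios of the variances, and Ingrassia and Rocci (2007) studied EM algorithms with eigenvalue bounds.

García-Escudero, Gordaliza, Matrán and Mayo-Iscar (2015) bound by $c$ the ratio of any two eigenvalues of the $\Sigma_g$. They ask two things of a constraint: a mathematical justification and an affordable computation. For the first, they prove existence and consistency of the global maximizer. For the second, they give an EM algorithm with an exact constrained M-step and random restarts. In one of their experiments, with $n=200$ and $p=10$, the number of successful starts out of 1000 falls from 998 at $c=6$ to a few dozen at $c=100$. So $c$ appears to control the difficulty of the search as well. We ask how much of this difficulty is unavoidable for every algorithm.

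Restarts do not settle the matter. Jin et al. (2016) give spherical mixtures on which randomly started EM fails with probability exponentially close to one in $G$. Learning algorithms such as that of Moitra and Valiant (2010) assume that the data come from a mixture, and are polynomial only for fixed $G$.

For arbitrary data, Arora and Kannan (2005) give a constant-accuracy algorithm for fitting spherical components of a common radius. Blömer, Brauer and Bujna (2016) approximate the spherical classification likelihood of balanced instances, in time exponential in $G$. Coresets (Lucic et al. 2018) reduce $n$ but leave the optimization to be done. Tosh and Dasgupta (2018) prove NP-hardness for spherical mixtures when $p$ is part of the input. None of these results identifies the dependence on $c$.

We show that in fixed dimension the governing quantity is $c^{(p-1)/2}$, with matching upper and lower bounds. The lower bound assumes the Exponential Time Hypothesis. Geometrically, $c^{(p-1)/2}$ is the number of needles of length 1 and width $c^{-1/2}$ whose volumes add up to that of the unit cube. Many more components of one length in one place can be replaced by a random sample of them. Slightly fewer can encode an arbitrary covering problem. We also separate the two effects of the constraint, on shapes and on relative sizes, and show that polynomial time needs no bound on relative sizes.

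The closest algorithmic work concerns $k$-means in fixed dimension (Cohen-Addad, Klein and Mathieu 2019; Friggstad, Rezapour and Salavatipour 2019). From Cohen-Addad, Feldmann and Saulpic (2021) we borrow the idea of forcing into the solution those centers of a rough clustering that a shifted dissection (Arora 1998) cuts badly. The finite set of shifts follows Chan (1998). Sampling components is Maurey's method; see Li and Barron (2000) for related bounds on mixture likelihoods. Our lower bound is in the spirit of the hardness of covering points by lines (Megiddo and Tamir 1982).

Section 2 states the results and Section 3 describes the algorithm. Section 4 constructs the hard data sets, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Problem statement and theoretical results

The dimension $p$ is fixed, and $C$ denotes positive constants that depend only on $p$. The input consists of $n$ points with rational coordinates, possibly repeated, an integer $G\le n$ and a rational $c\ge1$. Its length in bits is $b$. Mixtures have at most $G$ components, with free weights and means. The main constraint is:

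**(ER)** $\ \max_g\lambda_{\max}(\Sigma_g)\le c\,\min_g\lambda_{\min}(\Sigma_g)$.

With (ER) we always assume:

**(PR)** The data take more than $G$ distinct values.

The maximum of (1) under (ER) is then attained (García-Escudero et al. 2015, Proposition 2.1). We also consider a constraint on shapes alone, for which a rational $\sigma>0$ is part of the input:

**(SH)** $\ \lambda_{\max}(\Sigma_g)\le c\,\lambda_{\min}(\Sigma_g)$ and $\lambda_{\min}(\Sigma_g)\ge\sigma^2$ for every $g$.

Let $L^*$ be the supremum of (1) under the constraint in force. A mixture is *$\varepsilon$-optimal* if it satisfies that constraint exactly and $L(f)\ge L^*-\varepsilon$.

**Theorem 2.1** *Under* (ER), *for $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-optimal mixture in time*

$$\exp\left\{c^{(p-1)/2}\left(\varepsilon^{-1}\log 2c\right)^{C}\right\}\,b^{C}.$$

**Theorem 2.2** *Under* (SH), *for $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-optimal mixture in time*

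$$b^{\,c^{(p-1)/2}(\varepsilon^{-1}\log 2c)^{C}}.$$

With $c=1$, Theorem 2.2 covers all univariate mixtures and all spherical mixtures with a variance floor. Their variances may differ by factors exponential in $b$.

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided deterministically in time $2^{o(m)}$ (Impagliazzo, Paturi and Zane 2001).

**Theorem 2.3** *Assume* ETH. *Let $p\ge2$ and $0<\kappa<(p-1)/2$. There is $\varepsilon_0>0$ such that, whatever the constant $A$, no deterministic algorithm finds an $(A+\varepsilon_0\log c)$-optimal mixture for every input in time $b^{O(c^\kappa)}$. This holds under* (ER) *and under* (SH).

In particular, time $\exp(c^\kappa)\,b^{O(1)}$ is excluded. Together with Theorem 2.1, this locates the largest computationally feasible $c$.

**Corollary 2.4** *Let $p\ge2$ and $\kappa>0$, and consider* (ER) *on inputs with $c\le(\log n)^\kappa$.*

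*(a) If $\kappa<2/(p-1)$, then for every fixed $\varepsilon>0$ an $\varepsilon$-optimal mixture can be found in polynomial time.*

*(b) If $\kappa>2/(p-1)$ and* ETH *holds, then there is no fixed $\varepsilon$, however large, for which a deterministic algorithm does so.*

## 3 An algorithm with guaranteed accuracy

It is enough to reach accuracy $C\varepsilon$ when $\varepsilon$ is a negative power of two, small enough in terms of $p$. Let $\Lambda$ be the least power of two with $\Lambda\ge\varepsilon^{-1}\log(2c/\varepsilon)$, and let $\xi$ be the largest power of two with $\xi\le\varepsilon/c$. Put $\Psi=c^{(p-1)/2}$. Then $\log(c\Lambda)\le C\varepsilon\Lambda$, and we may assume that $\varepsilon\Lambda$ exceeds any given constant. We write $E$ for the average over the data.

The algorithm performs the following steps for each *trial*. A trial is a choice of the scale in Step 1, the shift in Step 2 and, under (ER), a label in $\{1,\dots,\Lambda\}$ that is used in Section A.2.

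1. *Scale.* Under (SH), divide the data by $\sigma$ and put
$$\mathcal C=\{\Sigma\succeq I:\ \lambda_{\max}(\Sigma)\le c\lambda_{\min}(\Sigma)\}.$$
Under (ER), let $W>0$ be the least mean squared distance from the data to $G$ centers. One can find in polynomial time $G$ data points that achieve a value $W'\le CW$ (Kanungo et al. 2004). Divide the data by a term of a rational geometric progression of ratio $1+\varepsilon$ whose squares span $[W'/C,\,3cG^2W']$. Put
$$\mathcal C=\{\Sigma:\ c^{-1}I\preceq\Sigma\preceq I\}.$$
From here on, $L$ and $L^*$ refer to the rescaled data.

2. *Cells.* Let $R_0\ge1$ bound the norms of the data. Let $R$ and $\Delta$ be the least powers of two with $R\ge c\Lambda^2R_0^2$ and $\Delta\ge n\Lambda^4R$. Put $J=1+\log_2(\Delta/\xi)$ and $m=\Lambda J^2+1$, which is odd. For an integer shift $0\le j<m/2$, the root cell is
$$[0,\Delta)^p-\left(\tfrac14+\tfrac jm\right)\Delta\,(1,\dots,1).$$
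It contains $[-\Delta/4,\Delta/4)^p$. Bisect it repeatedly in all coordinates, down to leaves of side $\xi$.

3. *Pieces.* A *piece* consists of a weighted component $w\varphi(\cdot;\mu,\Sigma)$ with $\Sigma\in\mathcal C$, a function $0\le\psi\le w\varphi$ on the data, and a subtree of *active* cells, rooted at a *home* cell. The function $\psi$ vanishes outside the home and is constant on each inactive child of an active cell. Build the family of pieces given in Section A.2 or A.3, together with the fixed sum $u$ of weighted components given there.

4. *Dynamic programming.* A *selection* is a list of pieces that, together with $u$, has at most $G$ components. If $\omega$ is their total weight, its value is
$$F=E\log\Big(u+\sum\psi\Big)-(\omega-1).\tag{2}$$
Maximize $F$, up to $C\varepsilon$, over the selections that have at most $H=\Lambda^C\Psi$ active pieces at each cell.

5. *Output.* Replace each $\psi$ by its $w\varphi$, add $u$ and divide by $\omega$. Since $\log\omega\le\omega-1$, this gives a feasible mixture with $L\ge F$. Return the best mixture over all trials, in the original units.

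Step 4 is carried out as follows. A state at a cell $Q$ that contains data has three entries:

- the selected pieces active at $Q$;
- the number of selected pieces with home strictly inside $Q$;
- the *background*, which is the sum of the constants contributed by pieces that ceased to be active on the path from the root to $Q$.

For each state, store the best contribution of the data in $Q$ to the first term of (2), minus the weights of the pieces with home strictly inside $Q$. At a leaf this is evaluated directly. On passing to a child, pieces that become inactive are added to the background, and the pieces with that child as home are chosen. Given the state, the children interact only through the division of the number of pieces.

Nonzero backgrounds are rounded down to powers of $1+\varepsilon/J$, which costs at most $\varepsilon$ along a path. In our families their logarithms are at most $(b\Lambda)^C$ in absolute value. All logarithms can be evaluated to the required accuracy in polynomial time. So if at most $K$ pieces of the family are active at any cell, Step 4 takes time $(2K)^{CH}(bc\Lambda)^C$.

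The main work is to show that the restriction in Step 4 loses almost nothing.

**Proposition 3.1** *The families of pieces can be built in time $(bc\Lambda)^C$. They satisfy $K\le(c\Lambda\log2n)^C$ under* (ER) *and $K\le(bc\Lambda)^C$ under* (SH). *In at least one trial, some selection with at most $\Lambda^C\Psi$ active pieces at each cell has $F\ge L^*-C\varepsilon$.*

## 4 Examples of hard data sets

We use the following consequence of the quasi-linear PCP theorem (Dinur 2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $d_0\ge2$ and $\alpha>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to pairs consisting of a graph and an integer $k$. The graph has $N\le m(\log m)^{O(1)}$ vertices and degrees at most $d_0$. Moreover:

**(Y)** If the formula is satisfiable, some $k$ vertices meet every edge.

**(N)** Otherwise, any $k$ vertices miss at least $\alpha N$ edges.

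Insert two new vertices in every edge. This raises the size of a minimum vertex cover by exactly the original number of edges, so (Y) and (N) persist with new $k$, $N$ and $\alpha$. Let $\mathcal E$ be the edge set of the subdivided graph.

We represent each vertex $v$ by a segment $I_v$ and each edge $e$ by a point $y_e$, using independent uniform *basic points* of $[0,1]^p$:

- An original vertex gets a segment joining two basic points. Its edges get distinct points among those dividing the segment into $d_0+1$ equal parts.
- An edge between two new vertices gets a basic point.
- A new vertex gets the segment joining the points of its two edges.

Let $\nu_v$ be the uniform law on $I_v$. For a small $\eta$ with $1/\eta$ an integer, put

$$\nu=\frac1T\Big(\sum_v\nu_v+\eta\sum_e\delta_{y_e}\Big),\qquad T=N+\eta|\mathcal E|\in[N,d_0N].$$

The data consist of $N^6/\eta$ equally spaced points on each segment and $N^6$ copies of each $y_e$. They are computed from the first $\lceil6\log_2N\rceil$ binary digits of the coordinates of the basic points. The empirical distribution can thus be coupled with $\nu$ at distance at most $CN^{-6}$. For a rational $\delta$ with $0<\delta<1/(4p)$, set

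$$G=k+1,\qquad c=\big\lceil N^{2(1+\delta)/(p-1)}\big\rceil,\qquad\sigma=N^{-4},\qquad V=\frac{\delta(k+\eta|\mathcal E|)}T .$$

**Proposition 4.1** *Let $p\ge2$. There are $\eta,\gamma>0$ and an integer $K_1$, depending only on $p$ and $\delta$, with the following property. With probability tending to one as $N\to\infty$, uniformly over the graphs,* (PR) *holds and, under either constraint,*

$$L^*\ge(V-o(1))\log N\ \text{ in case (Y)},\qquad L^*\le(V-3\gamma+o(1))\log N\ \text{ in case (N)}.$$

*It suffices that the basic points be $K_1$-wise independent.*

## 5 Discussion

In fixed dimension and at fixed accuracy, neither the number of components nor the disparity of their sizes prevents global maximization in polynomial time. Under ETH, elongation does.

Theorem 2.1 also applies to the monitoring of $c$ proposed by García-Escudero et al. (2015). Raising eigenvalues by factors of at most $1+\varepsilon$ lowers (1) by at most $p\varepsilon/2$. Hence a geometric grid of $O(\varepsilon^{-1}\log2c)$ runs provides $C\varepsilon$-optimal fits for all constants in $[1,c]$ at once.

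The results concern worst-case data and the value of the likelihood. They do not assert closeness of parameters. The constants are large, and the algorithm is not offered as a practical replacement for EM. We leave open the case $\kappa=2/(p-1)$ of Corollary 2.4, and whether the running time in Theorem 2.2 can be brought to the form of Theorem 2.1.

## A Appendix: Proofs

### A.1 Simplifying a nearly optimal mixture

For a mixture $f$ with positive weights, write

$$D_g=\pi_g\varphi(\cdot;\mu_g,\Sigma_g),\qquad\tau_g=D_g/f,\qquad q_g(x)=(x-\mu_g)'\Sigma_g^{-1}(x-\mu_g).$$

For functions $\lambda_g$, put $\langle\lambda\rangle=E\sum_g\tau_g\lambda_g$. A pair $(x,g)$, with $x$ a data point, is *relevant* if $q_g(x)\le n\Lambda$.

**Lemma A.1** *Let $f$ be $1$-optimal. Then $\langle q\rangle\le6p$. If $\lambda_g\ge0$ and, at every data point,*

$$h(x)\ge\sum_{g:\,(x,g)\text{ relevant}}D_g(x)e^{-\lambda_g(x)},$$

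*then $E\log h\ge L(f)-2\varepsilon-2\langle\lambda\rangle$.*

*Proof:* Doubling all scatter matrices preserves either constraint and multiplies $D_g$ by $2^{-p/2}e^{q_g/4}$. Jensen's inequality gives $L^*\ge L(f)-\frac p2\log2+\frac14\langle q\rangle$, which proves the first claim. Hence $\sum_g\tau_gq_g\le6pn$ at each data point, and the irrelevant pairs there have total posterior weight at most $6p/\Lambda\le\varepsilon$. Apply Jensen's inequality with the remaining posterior weights, renormalized. □

We call $\lambda_g(x)$ the *loss* of the pair.

The *length* $\ell$ of a component is the least power of two with $\Sigma\preceq\ell^2I$. For $\Sigma\in\mathcal C$,

$$\ell^2I\in\mathcal C,\qquad\Sigma\succeq\frac{\ell^2}{4c}I,\qquad(\det\Sigma)^{1/2}\ge\frac{(\ell/2)^p}{\Psi}.\tag{3}$$

A *standard cube* is a set $2^i(z+[0,1)^p)$ with $i\in\mathbb Z$ and $z\in\mathbb Z^p$. Unlike cells, standard cubes do not depend on the shift.

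**Lemma A.2** *For some trial scale there is a $C\varepsilon$-optimal mixture with all $\Sigma_g\in\mathcal C$. Under* (SH), *its lengths and the norms of its means can be taken to be at most $C\sqrt c\,R_0^2$.*

*Proof:* Under (ER), let $M$ be the largest eigenvalue in a maximizer, before rescaling. Then

$$W/(6p)\le M\le 3cG^2W.\tag{4}$$

The left inequality follows from $W\le M\langle q\rangle$. For the right one, note that $L^*\le-\frac p2\log(2\pi M/c)$. On the other hand, equal weights on optimal centers, with matrices $WI$, give $L^*\ge-\log G-\frac p2\log(2\pi W)-\frac12$.

Some trial scale therefore lies in $[\sqrt M,(1+\varepsilon)\sqrt M]$. After rescaling, multiply all matrices by the factor that makes the largest eigenvalue 1. This costs at most $p\varepsilon$.

Under (SH), start from an $\varepsilon$-optimal mixture. By (3), a component of length above $C\sqrt cR_0$ is smaller on the data than $\varphi(\cdot;0,R_0^2I)$. So is a shorter component whose mean has norm above a larger multiple of $\sqrt cR_0^2$. Replace all such components by $\varphi(\cdot;0,R_0^2I)$. □

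Fix that scale. Call a mixture *sparse* if, for every $\ell$, each ball of radius $\ell$ contains the means of at most $\Lambda^C\Psi$ components of length $\ell$. The next lemma is the source of the exponent $(p-1)/2$.

**Lemma A.3** *There is a sparse $C\varepsilon$-optimal mixture with all $\Sigma_g\in\mathcal C$.*

*Proof:* Take the mixture of Lemma A.2. Group its components by their length $\ell$ and by the standard cube of side $\ell$ containing their mean. Consider a group $\Gamma$ with total weight $\Pi$ and sum $f_\Gamma$, and let $z$ be a corner of its cube. Put

$$Y=\ell\mathbb Z^p\cap B(z,2\Lambda\ell),\qquad k_\Gamma=\frac{\varepsilon\Pi}{|Y|}\sum_{y\in Y}\varphi(\cdot;y,\ell^2I).$$

On $B(z,\Lambda\ell)$ we have $k_\Gamma\ge\varepsilon\Pi/(C\Lambda^p\ell^p)$. By (3), on this ball,

$$\Pi\,\varphi(\cdot;\mu_g,\Sigma_g)\le H_0k_\Gamma\quad(g\in\Gamma),\qquad H_0=C\Lambda^p\Psi/\varepsilon .$$

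Let $m_0=\lceil H_0/\varepsilon\rceil$. Leave the group alone if $|\Gamma|\le m_0+|Y|$. Otherwise draw $m_0$ members independently with probabilities $\pi_g/\Pi$, give each the weight $\Pi/m_0$, and call their sum $\hat f_\Gamma$. Replace $f_\Gamma$ by $\hat f_\Gamma+k_\Gamma$. The number of components does not increase.

On the ball, $\hat f_\Gamma$ has mean $f_\Gamma$ and variance at most $H_0k_\Gamma f_\Gamma/m_0$. The inequality $\log t\ge(t-1)-(t-1)^2/t$ gives

$$\mathbb E\log\frac{\hat f_\Gamma+k_\Gamma}{f_\Gamma+k_\Gamma}\ge-\frac{\operatorname{Var}\hat f_\Gamma}{f_\Gamma k_\Gamma}\ge-\varepsilon .$$

Outside the ball, write $\|x-z\|=t\ell$ with $t>\Lambda$. Every $g\in\Gamma$ has $q_g(x)\ge(t-\sqrt p)^2$. Keeping only the term $y=z$ of $k_\Gamma$, we get

$$\log(f_\Gamma/k_\Gamma)\le C\log(c\Lambda)+\sqrt p\,t\le C\varepsilon q_g(x).$$

By Jensen's inequality over the groups, the expected decrease of (1) is at most $\varepsilon+C\varepsilon\langle q\rangle$. Choose an outcome that is no worse than this, and divide by the total weight, which is at most $1+\varepsilon$. Each group now has at most $m_0+|Y|$ components, all of length $\ell$ and within $2\Lambda\ell$ of its cube. So the mixture is sparse. □

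We next discretize. Fix a $\xi$-net of the orthogonal group consisting of at most $(c/\varepsilon)^C$ rational orthogonal matrices. It can be built from rational plane rotations and a reflection. Let $\mathcal V_\ell$ consist of the matrices $U'\operatorname{diag}(\lambda_1,\dots,\lambda_p)U\in\mathcal C$ of length $\ell$ such that $U$ is in the net, the largest eigenvalue $\lambda_1$ is a multiple of $\varepsilon\ell^2$, and each $\lambda_i/\lambda_1$ is a multiple of $\xi$.

A *grid component* has $\Sigma\in\mathcal V_\ell$ and a mean in $\xi\ell\mathbb Z^p$ that lies within $\sqrt{n\Lambda}\,\ell$ of a data point.

Under (ER), let the set $\mathcal A$ of *anchors* be a maximal 1-separated subset of the rescaled centers of Step 1. Let $a(y)$ be an anchor nearest to $y$, chosen by a fixed rule, and put $d(y)=\|y-a(y)\|$. Then $|\mathcal A|\le G$ and $Ed^2\le C$. In particular, grid components have $d(\mu)\le n\Lambda$. Define

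$$\mathcal N=\bigcup_{i\ge0}\{y\in2^i\mathbb Z^p:\ d(y)\le2^{i+2}/\varepsilon\}.$$

Since the lattices are nested,

$$\text{the points of }\mathcal N\text{ with }d\ge t\text{ are }(\varepsilon t/4)\text{-separated.}\tag{5}$$

**Lemma A.4** *There is a sparse $C\varepsilon$-optimal mixture of grid components. Under* (ER), *its components with $d(\mu_g)>2\Lambda$ have $\Sigma_g=I$ and distinct means in $\mathcal N$. Under* (SH), *all lengths, and all distances from means to data points, are at most $R$.*

*Proof:* Start from Lemma A.3. Under (ER), first treat the components with $d(\mu_g)>\Lambda$. Replace $\Sigma_g$ by $I$ and round $\mu_g$ to $2^i\mathbb Z^p$, where $2^i\le\varepsilon d(\mu_g)<2^{i+1}$. The new mean lies in $\mathcal N$. Since $\log c\le\varepsilon d(\mu_g)^2$, the loss is at most $C\varepsilon(q_g+d(\mu_g)^2)$. Its average is at most $C\varepsilon$, because $d(\mu_g)\le d(x)+\sqrt{q_g(x)}$.

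For every other component, under either constraint, round $\lambda_1$ and the ratios $\lambda_i/\lambda_1$ upwards. Round $U$ to the net and $\mu_g$ to $\xi\ell\mathbb Z^p$. This preserves the length and membership in $\mathcal C$. The new matrix lies between $(1-C\varepsilon)\Sigma_g$ and $(1+C\varepsilon)\Sigma_g$, and the mean moves by at most $C\varepsilon$ in Mahalanobis distance. The loss is at most $C\varepsilon(1+q_g)$.

Merge identical components. Sparsity persists, because the components treated first now sit at distinct integer points. Finally, discard the components of the new mixture that have no relevant pair, and renormalize. Lemma A.1 bounds the cost of each stage by $C\varepsilon$. The claim under (SH) follows from Lemma A.2, since all means have stayed within $C\Lambda\ell$ of the original ones. □

The weights of pieces are taken from

$$\mathcal W=\{(\varepsilon/G)(1+\varepsilon)^i:\ i\ge0\}\cap(0,4].$$

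Below we construct selections with arbitrary weights of total at most $1+C\varepsilon$. Rounding them up to $\mathcal W$ preserves a bound of this form and does not decrease the first term of (2).

We also need one fact about shifts. Because $m$ is odd, different values of $j$ displace the cells of side $s$ by different multiples of $s/m$, modulo $s$. Hence, for a fixed $\mu\in[-\Delta/4,\Delta/4)^p$ and uniform $j$,

$$\Pr\{\mu\text{ is within }t\text{ of the boundary of its cell of side }s\}\le4p\Big(\frac ts+\frac1m\Big).\tag{6}$$

### A.2 Proposition 3.1 under (ER)

**The family.** Consider the minimal standard cubes that contain at least $\Lambda$ anchors. They are disjoint. In each, give $\Lambda$ anchors the labels $1,\dots,\Lambda$. Let $\mathcal O$ be the set of anchors that carry the trial label. A standard cube that misses $\mathcal O$ then contains fewer than $\Lambda$ anchors. Put

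$$\rho(y)=\min\big\{n\Lambda^2,\ \max\{\Lambda^2,\operatorname{dist}(y,\mathcal O)\}\big\}.$$

The candidates $(\mu,\Sigma)$ are the grid components with $d(\mu)\le2\Lambda$, the grid components with $\Sigma=I$ and $\mu\in\mathcal N$, and the pairs $(a,I)$ with $a\in\mathcal A$. A candidate may carry any of the following *range functions*:

(i) $r=\rho$;

(ii) $r=\min\{\rho,\|\cdot-a(\mu)\|\}$, if $d(\mu)>2\Lambda$;

(iii) $r=\Lambda^2\ell$, if $d(\mu)\le2\Lambda$.

Each is 1-Lipschitz and at most $\rho$. Define $S=\{x:\|x-\mu\|\le(1-\varepsilon)r(x)\}$. On $S$,

$$r(\mu)/2\le r(x)\le r(\mu)/\varepsilon.\tag{7}$$

The home is the cell containing $\mu$ whose side is the least power of two that is at least $\Lambda r(\mu)/\varepsilon$. The candidate is *cut* if its home does not contain $B(\mu,r(\mu)/\varepsilon)$. By (6), for each label this has probability at most $C/\Lambda$.

An uncut candidate and a weight $w\in\mathcal W$ give a piece with $\psi=w\varphi1_S$. It is active at the subcells of its home that contain a data point of $S$. Pieces with no such point are omitted.

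Let $\mathcal P$ consist of $\mathcal O$ and the anchors that are cut when given range (i). Put

$$\chi(z)=(1+\|z\|^2)^{-p},\qquad v(y)=E\chi(\cdot-y),\qquad u_a=\varepsilon v(a)\varphi(\cdot;a,I),\qquad u=\sum_{a\in\mathcal P}u_a .$$

Since the anchors are separated, $\sum_av(a)\le C$.

**The loss of using an anchor.** Let $f$ be the mixture of Lemma A.4, and put

$$Z(x)=\sum_g\pi_g\chi(x-\mu_g)/v(x).$$

On each unit standard cube, $v$ is at least $1/C$ times the empirical mass of that cube. Summing over the cubes gives $EZ\le C$. Also $\chi(y+z)\ge2^{-p}\chi(y)\chi(z)$, so

$$v(a)\ge2^{-p}\chi(x-a)Z(x)^{-1}\sum_g\pi_g\chi(x-\mu_g).$$

As $\|x-\mu_g\|^2\le q_g(x)$, it follows that $u_a(x)\ge\sum_gD_g(x)e^{-\lambda_{g,a}(x)}$, where

$$\lambda_{g,a}=\tfrac12\big(\|x-a\|^2-q_g\big)_++C\log\big[c\Lambda(2+q_g+\|x-a\|^2)\big]+\log_+Z.\tag{8}$$

Thus any number of pairs $(x,g)$ can be passed to the same anchor, each with the loss (8).

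**Making room for anchors.** Index the components by a subset of $\{1,\dots,G\}$. Define

$$\beta_g=E\,\tau_g(\varepsilon\Lambda+q_g+d^2+Z),\qquad\text{so that}\qquad\sum_g\beta_g\le C\varepsilon\Lambda .$$

Say that $a(\mu_g)$ *owns* $g$. An anchor is *crowded* if it owns more than $\Lambda$ components. Components of crowded anchors get range (ii) or (iii), whichever applies. All others get range (i).

Fix an injection $\iota:\mathcal A\to\{1,\dots,G\}$, independent of the label and the shift, that sends each owner to a component it owns with the least $\beta_g$. Define:

- $\mathcal D_0$, the components that are cut or have index in $\iota(\mathcal P)$;
- $\mathcal U$, the union of $\mathcal P$, the crowded anchors and the owners of members of $\mathcal D_0$;
- $\mathcal D$, the components that are in $\mathcal D_0$ or have index in $\iota(\mathcal U)$.

Every anchor in $\mathcal U\setminus\mathcal P$ is an owner. Hence each member of $\mathcal D$ has its owner in $\mathcal U$, and the choice of $\iota$ gives

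$$\sum_{\mathcal D}\beta_g\le2\sum_{\mathcal D_0}\beta_g+\Lambda^{-1}\sum_g\beta_g .$$

For a uniform label and shift, each component lies in $\mathcal D_0$ with probability at most $C/\Lambda$. We may therefore fix a trial with $\sum_{\mathcal D}\beta_g\le C\varepsilon$.

Select the components outside $\mathcal D$ with their ranges, and the $u_a$ with $a\in\mathcal U\setminus\mathcal P$, with range (i). None of these is cut. Together with $u$ they number at most $G$, because $\iota$ is injective. Their total weight is at most $1+C\varepsilon$.

**The value of the selection.** Call an anchor *available at $x$* if it is in $\mathcal P$, or if it is in $\mathcal U$ and its set $S$ contains $x$.

Suppose that $(1-\varepsilon)\rho(x)<\|x-y\|\le n\Lambda^2/2$. Then $\rho(x)<n\Lambda^2$, so

$$\operatorname{dist}(x,\mathcal O)\le\rho(x)\le(1+2\varepsilon)\|x-y\|.\tag{9}$$

Let $(x,g)$ be relevant. Both $\|x-\mu_g\|$ and $\|x-a(\mu_g)\|$ are at most $2\sqrt{q_g}+d(x)\le n\Lambda^2/2$. By (9), if $a(\mu_g)\in\mathcal U$, some anchor available at $x$ lies within $(1+2\varepsilon)\|x-a(\mu_g)\|$ of $x$.

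If $g\in\mathcal D$, pass the pair to that anchor. By (8), the loss is at most $C(\varepsilon\Lambda+q_g+d^2+Z)$. These pairs contribute at most $C\sum_{\mathcal D}\beta_g\le C\varepsilon$ to $\langle\lambda\rangle$.

If $g\notin\mathcal D$ and $x\in S_g$, there is no loss. If $g\notin\mathcal D$ and $x\notin S_g$, one of the following holds.

- $\|x-\mu_g\|>(1-\varepsilon)\rho(x)$. Then (9) applies with $y=\mu_g$.
- The range is (ii) and $\|x-\mu_g\|>(1-\varepsilon)\|x-a(\mu_g)\|$. Then $2\Lambda<d(\mu_g)\le3\|x-\mu_g\|$.
- The range is (iii). Then $\sqrt{q_g}>\Lambda^2/2$ and $\|x-a(\mu_g)\|\le\sqrt{q_g}+2\Lambda$.

In the last two cases the owner is crowded, so it lies in $\mathcal U$. In every case, $q_g\ge\Lambda^2/4$ and some available anchor lies within $(1+C\varepsilon)\sqrt{q_g}$ of $x$. Since $\log_+Z\le\varepsilon Z+1/\varepsilon$, the loss (8) is at most $C\varepsilon(q_g+Z)$. Lemma A.1 now gives $F\ge L^*-C\varepsilon$.

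**Counting active pieces.** Let a piece be active at a cell $Q$ of side $s$, and take $x\in S\cap Q$. By (7) and the size of the home, $r(x)\ge\varepsilon s/(4\Lambda)$. Fix an $\varepsilon^2s/(16\Lambda)$-net of $Q$ with at most $\Lambda^C$ points. Some net point $y$ lies within $\varepsilon r(x)/4$ of $x$, and it satisfies

$$\|y-\mu\|\le(1-\varepsilon/2)\,r(y).\tag{10}$$

It is enough to count the pieces that satisfy (10) for one fixed $y$.

Call an anchor *close* if it lies in $B(y,(1-\varepsilon/4)\rho(y))$. There are at most $\Lambda^C$ close anchors. If $\rho(y)=\Lambda^2$, this follows from separation. Otherwise $\rho(y)\le\operatorname{dist}(y,\mathcal O)$, and the ball is covered by $C\varepsilon^{-p}$ standard cubes that miss $\mathcal O$.

If (10) holds and $a(\mu)$ is not close, then $d(\mu)>\varepsilon\rho(y)/4\ge2\Lambda$. By (5) there are at most $\Lambda^C$ such means, and each carries at most one selected piece.

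A close anchor has at most $(c\Lambda)^C$ candidates with $d(\mu)\le2\Lambda$. By (5), it has at most $\Lambda^C$ more for each dyadic range of $d(\mu)$ in $(2\Lambda,n\Lambda]$. Including weights and ranges, we get $K\le(c\Lambda\log2n)^C$ in every trial.

It remains to count the selected pieces of a close anchor $a$. Besides $u_a$, an uncrowded anchor has at most $\Lambda$. For range (ii), (10) forces

$$\tfrac\varepsilon2\|y-a\|\le d(\mu)\le2\|y-a\|,$$

which leaves at most $\Lambda^C$ means by (5). For range (iii), (10) forces $\|y-\mu\|\le\Lambda^2\ell$. There are at most $\Lambda$ possible lengths, so sparsity leaves at most $\Lambda^C\Psi$ components. □

### A.3 Proposition 3.1 under (SH)

**The family.** Here $u=0$. A piece is given by a weight in $\mathcal W$, the mean $\mu$ of a grid component of length at most $R$, any $\Sigma\in\mathcal V_\ell$ with $\ell\le\Delta$, and a home that contains $\mu$ and has side at least $\ell$. There are at most $(bc\Lambda)^C$ pieces.

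A piece is active at those subcells $Q$ of its home for which

$$\operatorname{side}(Q)>\xi\big(\ell+\operatorname{dist}(\mu,Q)\big).$$

Leaves are inactive because $\ell\ge1$. So the maximal inactive subcells partition the home. On each of them, let $\psi$ be the minimum of $w\varphi$ over its data points, or 0 if $q>n\Lambda^2$ at all of these points. By (3), $\sqrt q$ varies by at most $C\varepsilon(1+\sqrt{q(x)})$ on the subcell containing $x$. Hence

$$\psi(x)\ge w\varphi(x)\,e^{-C\varepsilon(1+q(x))}\quad\text{for data points }x\text{ in the home with }q(x)\le n\Lambda^2.\tag{11}$$

**Making some components round.** Start from Lemma A.4. For each $\ell$, consider the standard cubes of side at least $\ell$ that contain the means of at least $\Lambda$ components of length $\ell$. In each minimal such cube, give the matrix $\ell^2I$ to the one of these components with the least $E\tau_g$.

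The changed components have total posterior mass at most $1/\Lambda$, and their loss is at most $\frac p2\log4c$. So the resulting mixture $f$ is sparse and $C\varepsilon$-optimal. From now on, $\tau_g$, $q_g$ and relevance refer to $f$.

**Limiting the ranges.** Let $B$ be a standard cube of side at most $R$. Its *members* are the components with $\mu_g\in B$ and $\ell_g\le\operatorname{side}(B)$. Its *head* is the member with the largest $\lambda_{\min}$, with ties broken by index. Denote that eigenvalue by $\lambda_B$. A member *survives* in $B$ if it is the head or if $\ell_g^2>\lambda_B$.

A survivor other than the head has $\ell_g^2\in(\lambda_B,4c\lambda_B]$, which allows at most $\Lambda$ lengths. Fewer than $\Lambda$ members have any one of these lengths, since otherwise a round member would exceed the head. So $B$ has at most $2\Lambda^2$ survivors. A survivor also survives in every subcube of which it is a member.

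Let $r_g$ be the largest side of a cube in which $g$ survives, or $\ell_g$ if there is none. For every power of two $s$,

$$\text{a cube of side }s\text{ contains the means of at most }\Lambda^C\Psi\text{ components with }\ell_g\le s\le\Lambda^3r_g.\tag{12}$$

Indeed, those with $\ell_g<s/\Lambda^3$ survive in standard cubes of side $s/\Lambda^3$, and the others are counted by sparsity.

For each $B$ and each member $g$, add $\varepsilon\pi_g\ell_g/\operatorname{side}(B)$ to the weight of the head. The new weights $\pi'_k$ have total at most $1+2\varepsilon$.

We assign each relevant pair $(x,g)$ to a component $k$. Put $z=\|x-\mu_g\|$. If $z\le\Lambda^2r_g$, take $k=g$. Otherwise let $k$ be the head of the standard cube that contains $\mu_g$ and has side $s\in[z/\Lambda^2,2z/\Lambda^2)$. Then $g$ is a member of this cube and does not survive in it. Therefore

$$\ell_g^2I\preceq\Sigma_k\preceq s^2I,\qquad r_k\ge s,\qquad\|x-\mu_k\|^2\le(1+\varepsilon)z^2.$$

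Here $q_g\ge\Lambda^4$ and $s/\ell_g\le\sqrt{q_g}$. So the weight added to $k$ on behalf of $g$ serves the pair with loss at most

$$\varepsilon q_g/2+C\log\big(cs/(\varepsilon\ell_g)\big)\le C\varepsilon q_g .$$

In both cases,

$$\|x-\mu_k\|\le2\Lambda^2r_k,\qquad q_k(x)\le2q_g(x).\tag{13}$$

None of this depends on the shift.

**Widening the cut components.** The *nominal home* of $k$ is the cell of side $h_k=\Lambda^3r_k$ that contains $\mu_k$. For each side $s\in[h_k,\Delta)$, let $\delta_s$ be the distance from $\mu_k$ to the boundary of its cell of side $s$. Call $s$ *bad* if $\delta_s\le2\Lambda^2r_k$, and call $k$ *cut* if some side is bad. An uncut component keeps its matrix and its nominal home. By (13), that home contains all the points assigned to it.

For a cut $k$, let $t_k$ be the least power of two such that

$$t_k\ge\frac{2s}{\max(\delta_s,\ell_k)}\quad\text{for all bad }s.$$

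Give $k$ the length $\ell'_k=t_k\ell_k\le\Delta$ and the matrix $\ell_k'^2I$.

By (6), $\Pr(k\text{ cut})\le C/\Lambda$. For $s=2^ih_k$, put $Y_s=1\{s\text{ bad}\}\log(4s/\max(\delta_s,\ell_k))$. Then $Y_s\le J+2$, and (6) gives

$$\Pr(Y_s>y)\le4p\big(\min\{2^{1-i}/\Lambda,\,4e^{-y}\}+1/m\big).$$

Integrating over $y$ and summing over $i$, we obtain

$$\mathbb E\big[1\{k\text{ cut}\}\log t_k\big]\le C\Big(\frac{\log\Lambda}\Lambda+\frac{J^2}m\Big)\le C\varepsilon.\tag{14}$$

For a cell $Q$, consider the cut components with mean in $Q$ and $\ell'_k\le\operatorname{side}(Q)$. The one with the largest $\ell'_k$, with ties broken by index, is the *chief* of $Q$. On behalf of each of them, add $\varepsilon\pi'_k\ell'_k/\operatorname{side}(Q)$ to the weight of the chief. The total weight is then at most $(1+2\varepsilon)^2$.

The home of a cut $k$ is the largest of the following cells: those of which it is the chief, and its nominal home if $h_k\ge\ell'_k$. If there is no such cell, discard $k$. This defines the selection.

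**The value of the selection.** Let $x$ be assigned to a cut $k$. Let $Q$ be the smallest cell of side at least $\ell'_k$ that contains $x$ and $\mu_k$.

If $\operatorname{side}(Q)\le h_k$, the widened $k$ serves $x$ with a further loss of at most $C\log(2ct_k)$.

Otherwise the chief of $Q$ serves $x$. In this case

$$\operatorname{side}(Q)/\ell'_k\le\max\{1,\|x-\mu_k\|/\ell_k\}.$$

This is clear if $\operatorname{side}(Q)=\ell'_k$. If not, $x$ lies outside the cell of $\mu_k$ of side $s=\operatorname{side}(Q)/2\ge h_k$. Then $\delta_s\le\|x-\mu_k\|$, so $s$ is bad by (13), and the definition of $t_k$ gives the inequality.

The chief is round, with length between $\ell'_k$ and $\operatorname{side}(Q)$. Its quadratic form at $x$ is therefore at most $p(1+q_k(x))$. The weight added on behalf of $k$ gives a further loss of at most $C(\log(ct_k/\varepsilon)+q_k(x))$.

In all cases, (11) applies to the piece that finally serves $x$. So the total loss of a relevant pair $(x,g)$ assigned to $k$ is at most

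$$C\varepsilon(1+q_g)+C\,1\{k\text{ cut}\}\big(\log(ct_k/\varepsilon)+q_g\big).$$

By (14), its mean over the shift is at most $C\varepsilon(1+q_g)$. Lemma A.1 gives $F\ge L^*-C\varepsilon$ for some shift.

**Counting active pieces.** Fix a cell $Q'$. Consider a selected piece with mean in $Q'$, length at most $\operatorname{side}(Q')$, and home containing $Q'$. Such a piece is either the chief of $Q'$ or is counted in (12). So there are at most $\Lambda^C\Psi$ of them.

Now let a selected piece of length $\ell$ be active at a cell $Q$ of side $s$. Let $s'$ be the least power of two with $s'\ge\max\{s,\ell+\operatorname{dist}(\mu,Q)\}$. Then $s\le s'\le s/\xi$. The home contains $Q$ and $\mu$ and has side at least $\ell$, so its side is at least $s'/C$.

The piece is therefore counted above at the cell $Q'\ni\mu$ whose side is the smaller of $s'$ and the side of the home. There are at most $C\Lambda$ values of $s'$, and at most $C$ possible cells $Q'$ for each. □

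**Proof of Theorems 2.1 and 2.2:** Proposition 3.1 and Step 5 give accuracy $C\varepsilon$. There are at most $(b\Lambda)^C$ trials, and each takes time $(2K)^{CH}(bc\Lambda)^C$. Under (SH), the total is at most $b^{\Lambda^C\Psi}$. Under (ER), the inequality $t^k\le k^ke^t$ gives $(\log2n)^{CH}\le2n(CH)^{CH}$, so the total is at most $\exp(\Lambda^C\Psi)\,b^C$. □

### A.4 The lower bound

We first prove Proposition 4.1. Put $w=c^{-1/2}$ and $\zeta=1/\log N$. For large $N$, we have $w^{p-1}\asymp N^{-1-\delta}$ and $c\le N^3$. Constants denoted by $C$, $C_0$ or $C_1$ do not depend on $\delta$, $\eta$ or $\gamma$. The symbols $O$ and $o$ may depend on them.

**Case (Y).** Give weight $1/2$ to $\varphi(\cdot;0,I)$. For each of the $k$ vertices $v$ of a cover, give weight $1/(2k)$ to a component centered on $I_v$, with variance 1 along $I_v$ and $1/c$ across it. This mixture satisfies both constraints. Its density is at least $1/C$ at all data points. It is at least $N^\delta/C$ at those that come from the $k$ chosen segments or from any $y_e$. Hence $L^*\ge V\log N-O(1)$.

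For case (N) we need two properties of the random configuration. Call $v$ *regular* if:

(a) $I_v$ has length at least $\zeta$;

(b) no other segment lies entirely within $wN^{2\delta}$ of the line through $I_v$;

(c) no $y_e$ with $e$ not incident to $v$ lies within $wN^{\delta/p}$ of that line.

**Lemma A.5** *With probability tending to one, all but $o(N)$ vertices are regular.*

*Proof:* Each $y_e$ has a bounded density, and each segment has independent endpoints with bounded densities. So (a) fails with probability $o(1)$.

The objects that share no basic point with $I_v$ violate (b) or (c) with total probability at most

$$CN(wN^{2\delta})^{2(p-1)}+CN(wN^{\delta/p})^{p-1}=O\big(N^{-1+4p\delta}+N^{-\delta/p}\big)=o(1).$$

At most $C$ other objects are concerned by (b) and (c). Their joint laws with $I_v$ come from a fixed finite list, and almost surely none of them is contained in the line through $I_v$. Since $wN^{2\delta}\to0$, they also contribute $o(1)$. Markov's inequality completes the proof. □

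Fix a family $\mathcal B$ of at most $N^{C_0}$ rectangular boxes, with sides at least $N^{-4}$, that has the following property. Every box of any orientation that meets $[0,1]^p$ and has sides in $[N^{-4},N^2]$ is contained in a member whose corresponding sides are between two and four times as long. Nets of mesh $N^{-10}$ for the center and the axes, with dyadic sides, provide such a family.

Write the volume of $B\in\mathcal B$ as $|B|=N^{-1-t(B)}$, so that $t(B)\le4p$. Call $B$ *thin* if $t(B)>\gamma$.

**Lemma A.6** *Fix $\gamma\in(0,1)$. With probability tending to one, the following bounds hold uniformly over $\mathcal B$. Every box satisfies*

$$\nu(B)=O\big(N^{\max\{t(B),\gamma\}}|B|\big).\tag{15}$$

*Every thin box satisfies*

$$t(B)\,\#\{e:y_e\in B\}\le C_1,\qquad\sum_v\nu_v(B)1\{\nu_v(B)\le\zeta\}=o(1).\tag{16}$$

*Proof:* Let $X_i\in[0,a]$ be $r$-wise independent, with $\sum\mathbb EX_i\le M$. The sum of the products over ordered $r$-tuples of distinct indices is at least $(\sum X_i-ra)_+^r$, and its mean is at most $M^r$. Hence

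$$\Pr\Big(\sum X_i\ge ra+sM\Big)\le s^{-r},$$

as in Schmidt, Siegel and Srinivasan (1995).

Each segment or point depends on at most three basic points, and each basic point affects at most $C$ of these objects. So the objects split into $C$ classes, within each of which no basic point is shared.

A point at a fixed fraction of a segment has density at most $C$. Thus $\mathbb E\nu_v(B)\le C|B|$ and $\Pr(y_e\in B)\le C|B|$.

For $t=t(B)$, take $r=\lceil2(C_0+1)/\max(t,\gamma)\rceil$ and $s=N^{\max(t,\gamma)/2}$. A union bound shows that, with probability $1-O(1/N)$, all boxes satisfy

$$\sum_v\nu_v(B)+\#\{e:y_e\in B\}\le C(r+sN^{-t}),$$

$$\sum_v\nu_v(B)1\{\nu_v(B)\le\zeta\}\le C(r\zeta+sN^{-t}).$$

The first inequality gives (15). For a thin box, $sN^{-t}\le N^{-\gamma/2}$ and $tr\le2(C_0+1)+4p$, which gives (16). □

Choose $\eta\le\delta/(2pC_1)$ with $1/\eta$ an integer, and then put $\gamma=\eta\delta\alpha/(4d_0)$. The two lemmas use only the joint laws of a bounded number $K_1$ of basic points. From now on we assume their conclusions.

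**Lemma A.7** *Let $B\in\mathcal B$ be thin, with ratios of sides at most $4/w$, and put $t=t(B)$. One of the following holds:*

*(1) $\ t\sum_{v\text{ regular}}\nu_v(B)+\eta t\,\#\{e:y_e\in B\}\le\delta+o(1)$.*

*(2) $\ t\le\delta+o(1)$, $\ \sum_{v\text{ regular}}\nu_v(B)\le1+o(1)$, and all edges with $y_e\in B$ are incident to one vertex.*

*Proof:* If no regular $v$ has $\nu_v(B)>\zeta$, then (16) gives (1). Otherwise fix such a $v$, and let $a_1\ge\dots\ge a_p$ be the sides of $B$.

The box contains a part of $I_v$ of length at least $\zeta^2$. So $a_1\ge\zeta^2/\sqrt p$, and every side is at least $wN^{-o(1)}$. Comparing with $\prod a_i=N^{-1-t}$ gives

$$t\le\delta+o(1),\qquad a_2\le wN^{\delta-t+o(1)}.$$

The box lies within $\sqrt p\,a_2$ of its long axis, and it contains two points of $I_v$ at distance at least $\zeta^2$. It follows that

$$B\cap[0,1]^p\text{ lies within }Ca_2/\zeta^2\le wN^{\delta-t+o(1)}\text{ of the line through }I_v.\tag{17}$$

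The displacement from that line is an affine function along any other segment. So if $\nu_{v'}(B)>\zeta$ for some $v'\ne v$, all of $I_{v'}$ would lie within $wN^{\delta+o(1)}$ of the line, contrary to (b). By (16), therefore,

$$\sum_{v'}\nu_{v'}(B)=\nu_v(B)+o(1).$$

If $t\nu_v(B)\le\delta-\delta/(2p)$, then (16) and the choice of $\eta$ give (1). Otherwise $\delta-t<\delta/(2p)$. Then (17) and (c) show that every edge with $y_e\in B$ is incident to $v$, and (2) holds. □

**Completion of the proof of Proposition 4.1.** Any $G$ balls of radius $2N^{-2}$ cover only a fraction $o(1)$ of each regular segment. Hence $W\ge N^{-4}/C$, and (PR) holds. By (4), all eigenvalues of an (ER) maximizer are at least $W/(6pc)\ge N^{-8}$. So that maximizer satisfies (SH), and it is enough to bound $L(f)$ in case (N) for every $f$ that satisfies (SH).

Let a data point $x$ be coupled with $y\sim\nu$. A component with $\det\Sigma_g\ge1$, or with $q_g(x)>\log^2N$, has density at most 1 at $x$.

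For any other component, $y$ lies in the box centered at $\mu_g$, parallel to the principal axes, with sides $4\sqrt{\lambda_i(\Sigma_g)}\log N$. These sides lie in $[N^{-4},N^2]$. Enclose the box in a member $B_g\in\mathcal B$ as above, chosen once for each such $g$. The ratios of its sides are at most $4/w$, and $|B_g|\le N^{o(1)}(\det\Sigma_g)^{1/2}$.

Let $\Phi(y)$ be the largest $t(B_g)$ among the thin boxes $B_g$ containing $y$, or 0 if there is none. By (15), almost surely,

$$f(x)\le1+N^{o(1)}\sum_g\frac{\pi_g1_{B_g}(y)}{|B_g|}\le N^{\gamma+\Phi(y)+o(1)}\Big(1+\sum_{g:\,\nu(B_g)>0}\frac{\pi_g1_{B_g}(y)}{\nu(B_g)}\Big).$$

The last factor has mean at most 2. Jensen's inequality gives

$$L(f)\le\Big(\gamma+\int\Phi\,d\nu+o(1)\Big)\log N.\tag{18}$$

We now bound $T\int\Phi\,d\nu$, using Lemma A.7.

- Irregular segments contribute $o(N)$, because $\Phi\le4p$.
- A box of kind (1) contributes at most $\delta+o(1)$, counting both regular segments and edge points.
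- A box of kind (2) contributes at most $\delta+o(1)$ through regular segments.
- The edge points in boxes of kind (2) belong to edges that meet a set of at most $k+1$ vertices. By (N), there are at most $|\mathcal E|-\alpha N+d_0$ such edges. Each contributes at most $\eta(\delta+o(1))$ through these boxes, however many of them contain it.

There are at most $k+1$ boxes, so

$$T\int\Phi\,d\nu\le\delta k+\eta\delta(|\mathcal E|-\alpha N)+o(N).$$

Since $T\le d_0N$, this gives $\int\Phi\,d\nu\le V-4\gamma+o(1)$. Now (18) completes the proof. □

**Proof of Theorem 2.3:** Choose $\delta$ so small that $2\kappa(1+\delta)<p-1$, and put $\varepsilon_0=\gamma/3$. Suppose that an algorithm as in the statement exists. On the data of Section 4, its error is at most $A+\gamma\log N$. For large $N$, comparing the value of its output with $(V-2\gamma)\log N$ therefore distinguishes (Y) from (N) whenever the conclusion of Proposition 4.1 holds.

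The data depend only on $p\lceil6\log_2N\rceil$ bits of each basic point. Generate these bits as the values, at distinct arguments, of a uniformly random polynomial of degree less than $K_1$ over the field with $2^{p\lceil6\log_2N\rceil}$ elements. For the analysis, let the remaining digits be independent and uniform. The basic points are then uniform and $K_1$-wise independent, and there are only $N^{O(1)}$ polynomials.

Run the test for every polynomial, answering arbitrarily when (PR) fails, and take the majority. This decides satisfiability deterministically for all large $N$; bounded $N$ is handled by exhaustive search. Since $b=N^{O(1)}$ and $c^\kappa=N^{1-\Omega(1)}$, the time is $\exp(N^{1-\Omega(1)})$. This is $2^{o(m)}$ for a formula with $m$ clauses, which contradicts ETH. □

**Proof of Corollary 2.4:** In case (a), the exponent in Theorem 2.1 is $o(\log n)$.

In case (b), take any input and repeat all observations equally often until $n\ge\exp(c^{1/\kappa})$. This leaves (1) and (PR) unchanged. A polynomial algorithm for the enlarged input would solve the original one in time $b^{O(c^{1/\kappa})}$. Since $1/\kappa<(p-1)/2$, this contradicts Theorem 2.3. □

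## References

[1] Arora, S. (1998), "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, **45**, 753–782.

[2] Arora, S. and Kannan, R. (2005), "Learning mixtures of separated nonspherical Gaussians," *Ann. Appl. Probab.*, **15**, 69–92.

[3] Blömer, J., Brauer, S. and Bujna, K. (2016), "Hard-clustering with Gaussian mixture models," arXiv:1603.06478.

[4] Chan, T.M. (1998), "Approximate nearest neighbor queries revisited," *Discrete Comput. Geom.*, **20**, 359–373.

[5] Cohen-Addad, V., Feldmann, A.E. and Saulpic, D. (2021), "Near-linear time approximation schemes for clustering in doubling metrics," *J. ACM*, **68**(6); arXiv:1812.08664.

[6] Cohen-Addad, V., Klein, P.N. and Mathieu, C. (2019), "Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics," *SIAM J. Comput.*, **48**, 644–667.

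[7] Day, N.E. (1969), "Estimating the components of a mixture of normal distributions," *Biometrika*, **56**, 463–474.

[8] Dinur, I. (2007), "The PCP theorem by gap amplification," *J. ACM*, **54**(3), Article 12.

[9] Friggstad, Z., Rezapour, M. and Salavatipour, M.R. (2019), "Local search yields a PTAS for k-means in doubling metrics," *SIAM J. Comput.*, **48**, 452–480.

[10] García-Escudero, L.A., Gordaliza, A., Matrán, C. and Mayo-Iscar, A. (2015), "Avoiding spurious local maximizers in mixture modeling," *Stat. Comput.*, **25**, 619–633.

[11] Hathaway, R.J. (1985), "A constrained formulation of maximum-likelihood estimation for normal mixture distributions," *Ann. Statist.*, **13**, 795–800.

[12] Impagliazzo, R., Paturi, R. and Zane, F. (2001), "Which problems have strongly exponential complexity?" *J. Comput. System Sci.*, **63**, 512–530.

[13] Ingrassia, S. and Rocci, R. (2007), "Constrained monotone EM algorithms for finite mixture of multivariate Gaussians," *Comput. Stat. Data Anal.*, **51**, 5339–5351.

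[14] Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J. and Jordan, M.I. (2016), "Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences," arXiv:1609.00978.

[15] Kanungo, T., Mount, D.M., Netanyahu, N.S., Piatko, C.D., Silverman, R. and Wu, A.Y. (2004), "A local search approximation algorithm for k-means clustering," *Comput. Geom.*, **28**, 89–112.

[16] Li, J.Q. and Barron, A.R. (2000), "Mixture density estimation," *Adv. Neural Inf. Process. Syst.*, **12**, 279–285.

[17] Lucic, M., Faulkner, M., Krause, A. and Feldman, D. (2018), "Training Gaussian mixture models at scale via coresets," *J. Mach. Learn. Res.*, **18**(160).

[18] Megiddo, N. and Tamir, A. (1982), "On the complexity of locating linear facilities in the plane," *Oper. Res. Lett.*, **1**, 194–197.

[19] Moitra, A. and Valiant, G. (2010), "Settling the polynomial learnability of mixtures of Gaussians," arXiv:1004.4223.

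[20] Papadimitriou, C.H. and Yannakakis, M. (1991), "Optimization, approximation, and complexity classes," *J. Comput. System Sci.*, **43**, 425–440.

[21] Schmidt, J.P., Siegel, A. and Srinivasan, A. (1995), "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, **8**, 223–250.

[22] Tosh, C. and Dasgupta, S. (2018), "Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard," *J. Mach. Learn. Res.*, **18**(175).
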